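\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\e}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\menu}{\mathcal{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cmax}{\bar c}

\allowdisplaybreaks

\begin{document}

\title[Dividend rates with adjustment costs for SNLPs]{The optimal dividends problem with costly changes of the dividend rate in a spectrally negative L\'evy model with Parisian ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Dividends are paid at a bounded rate, and each change of this rate is charged in proportion to its size. The cash process is a spectrally negative L\'evy process whose L\'evy measure has a log-convex tail, and ruin is Parisian (with exponential delays) or classical. We assume that the maximal rate is worth its cost and does not make the paths decreasing. For any finite set of rates, we prove that a hysteresis strategy with two ordered families of thresholds is optimal, and we express the value function with scale functions. If a whole interval of rates is available, and if ruin is Parisian or the paths have unbounded variation, then an optimal strategy exists in the weak sense and is governed by two non-decreasing curves.
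\end{abstract}

\maketitle

\section{Introduction}

Every dividend brings a firm closer to ruin, and the best payout policy depends on how freely cash can be paid out. Payments may be unrestricted, limited in speed, or subject to a fixed cost. These three problems were solved in \cite{JS} for a Brownian motion and, under conditions on the L\'evy measure, in \cite{L08}, \cite{KLP} and \cite{L09} for a spectrally negative L\'evy process (SNLP). With exponential Parisian ruin, they were solved in \cite{R19}, \cite{LoR} and \cite{R23}. The last paper, which is our starting point, shows that an $(a,b)$-strategy is optimal under a fixed cost when the tail of the L\'evy measure is log-convex, a condition introduced in \cite{LR}.

In none of these problems is it both slow to pay and costly to decide. The optimal strategies either pay lump sums, or turn the dividend on and off each time the cash process crosses one level. Actual firms keep their dividend rate steady and revise it reluctantly \cite{Lintner}. In this paper the rate is bounded by $\cmax$ and every revision is charged, so the current rate becomes a second state variable. With only the two rates $0$ and $\cmax$, this is a payout programme with a start-up cost $\beta$, and the three problems above are its formal limits as $\beta \to 0$, as $\cmax \to \infty$, or both. With many rates, it is a model of dividend smoothing.

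In the literature on de Finetti's problem, smoothing has mostly been imposed as a constraint. The rate may never decrease \cite{ABB,AAM,GX23,GX26}, or it may not fall below a fraction of its maximum \cite{ABY}. Switching costs have been studied mainly in models without jumps; see \cite{DZ,XY} for diffusions, \cite{FFS} for the drift of a Brownian motion with convex running costs, and \cite{LS} for the M/M/1 queue. With jumps, two-threshold rules can fail to be optimal even for two rates, as shown in \cite{AFM} for an inventory model. To our knowledge, the dividend problem considered here has not been solved before, even for a Brownian motion with classical ruin.

We solve it under the condition of \cite{R23} on the L\'evy measure. As in that paper, nothing may be paid below zero; the cut this forces is charged like any other. We also assume that the maximal rate is worth its cost and does not make the paths decreasing. For a finite set of rates $0=c_0<\dots<c_n=\cmax$ and a concave utility of the rate, Theorem~\ref{T:finite} gives levels $a_1\leq\dots\leq a_n$ and $b_1\leq\dots\leq b_n$ such that it is optimal to raise the rate from $c_{j-1}$ to $c_j$ at level $b_j$ and to cut it back below level $a_j$. All these levels are determined recursively by one real number. For an interval of rates, Theorem~\ref{T:continuum} replaces them by two non-decreasing curves. There the optimal strategy is obtained in the weak sense, and we require Parisian ruin or paths of unbounded variation.

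The value function is not concave in the cash level in general, so we cannot rely on the methods used for convex costs. The main step is Lemma~\ref{L:shape}. It shows that, at every rate, the derivative of a suitable continuation of the value function first decreases and is then convex, once it has fallen below the marginal utility. The proof compares a forcing term with the log-convex tail. This idea is used in \cite[Theorem~2]{LP} to obtain quasi-convexity, and it goes back to the work of de Bruijn and Erd\H{o}s \cite{dBE} on renewal sequences. We apply it to a one-parameter family of functions in order to reach convexity. Viewing a control of finite variation as a family of on--off switches is an idea found in \cite{GT}; here the switches interact, since they all act on the drift.

\section{Problem formulation and verification lemma}

Let $X$ be an SNLP with respect to a filtration satisfying the usual conditions, with Laplace exponent
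\[
\psi(\xi)=\gamma\xi+\tfrac12\sigma^2\xi^2+\int_0^\infty\left(\ee^{-\xi y}-1+\xi y\ind_{(0,1]}(y)\right)\nu(\dd y).
\]
We write $\e_x$ for the expectation given $X_0=x$, and BV or UBV according to whether the paths have bounded or unbounded variation. Fix a discount rate $q>0$, a Parisian rate $p\in(0,\infty]$ and a maximal dividend rate $\cmax>0$. The set $\menu$ of available rates is either $[0,\cmax]$ or a finite subset containing $0$ and $\cmax$. Raising and cutting the rate cost $\kappa_\uparrow\geq0$ and $\kappa_\downarrow\geq0$ per unit, with $\kappa:=\kappa_\uparrow+\kappa_\downarrow>0$. Paying at rate $c$ yields the utility $u(c)$ per unit of time. The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] The tail $y\mapsto\nu(y,\infty)$ is log-convex on $(0,\infty)$. The case $\nu=0$ is allowed.
\item[(A2)] The paths of $t\mapsto X_t-\cmax t$ are not monotone.
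\item[(A3)] The function $u$ is continuous and concave on $[0,\cmax]$, with $u(0)=0$ and $u'(\cmax-)>q\kappa_\uparrow$.
\end{itemize}
Assumption (A2) is automatic in the UBV case; in the BV case it requires $\cmax$ to be smaller than the drift, as in \cite{KLP}. The last condition in (A3) says that any raise would be profitable if it lasted forever. The main example is $u(c)=c$.

A strategy is an adapted, right-continuous, $\menu$-valued process $\ell$ of locally finite variation, with a given initial rate $\ell_{0-}=c$. Let $\ell=c+\ell^\uparrow-\ell^\downarrow$ be its Jordan decomposition and let $U_t=X_t-\int_0^t\ell_s\,\dd s$. For $p<\infty$, the ruin time $\sigma_p$ is the first arrival of an independent Poisson process of rate $p$ at which $U<0$. This is equivalent to giving each negative excursion an exponential grace period. For $p=\infty$, set $\sigma_\infty=\inf\{t\geq0\colon U_t<0\}$. A strategy is admissible if $\ell_t=0$ whenever $U_t<0$ and, when $p=\infty$, for all $t\geq\sigma_\infty$. Its performance is
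\[
v_\ell(x,c)=\e_x\left[\int_0^{\sigma_p}\ee^{-qt}u(\ell_t)\,\dd t-\int_{[0,\sigma_p]}\ee^{-qt}\left(\kappa_\uparrow\dd\ell^\uparrow_t+\kappa_\downarrow\dd\ell^\downarrow_t\right)\right],
\]
and $v_\ast(x,c)$ is the supremum over all admissible strategies.

Set $\Lambda_t=\exp(-qt-p\int_0^t\ind_{\{U_s<0\}}\dd s)$ if $p<\infty$, and $\Lambda_t=\ee^{-qt}$ if $p=\infty$. Conditioning as in \cite{R23}, we may integrate over $[0,\infty)$ with $\Lambda_t$ in place of $\ee^{-qt}$. Since $\ell=0$ when $U<0$, an integration by parts gives
\begin{equation}\label{E:parts}
\int_{[0,t]}\Lambda_s\,\dd\ell_s=\Lambda_t\ell_t-c+q\int_0^t\Lambda_s\ell_s\,\dd s .
\end{equation}
Hence $v_\ell(x,c)+\kappa_\downarrow c$ is the performance of $\ell$ when the utility is $r\mapsto u(r)+q\kappa_\downarrow r$, raises cost $\kappa$ and cuts are free. Assumption (A3) is preserved by this change. \emph{From now on we therefore take $\kappa_\downarrow=0$ and $\kappa_\uparrow=\kappa$}, without loss of generality.

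Let $\Gamma$ be the generator of $X$ and let $\A_cG=\Gamma G-cG'-qG$. We apply $\A_c$, in the sense of distributions, to locally integrable functions which are bounded on $(-\infty,0)$ and to the Dirac mass $\delta_0$. It commutes with differentiation and with mollification, and $\A_cG$ on $(-\infty,y)$ depends only on $G$ on $(-\infty,y)$. Let $W_c$ be the $q$-scale function of $X_t-ct$. It vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and has Laplace transform $1/(\psi(\xi)-c\xi-q)$. Thus $\A_cW_c=\delta_0$, and $G=W_c*\A_cG$ whenever $G$ vanishes on a left half-line.

Let $\tau_N$ be the first passage time of $U$ above $N\geq|x|$. For every strategy and every Borel function $\varphi\geq0$ vanishing outside $[-N,N]$,
\begin{equation}\label{E:occupation}
\e_x\left[\int_0^{\tau_N}\ee^{-qt}\varphi(U_t)\,\dd t\right]\leq W_{\cmax}(2N)\int\varphi(y)\,\dd y .
\end{equation}
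It is enough to check this for smooth $\varphi$. Then $G=W_{\cmax}*\varphi$ is non-negative and non-decreasing, $\A_cG=\varphi+(\cmax-c)G'\geq\varphi$, and It\^o's formula gives the bound.

Until Theorem~\ref{T:continuum}, the set $\menu=\{0=c_0<\dots<c_n=\cmax\}$ is finite. We write $\A_j,W_j,u_j$ for $\A_{c_j},W_{c_j},u(c_j)$, and we put $\Delta_j=c_j-c_{j-1}$ and $\theta_j=(u_j-u_{j-1})/\Delta_j$. Then
\[
\theta_1\geq\dots\geq\theta_n>q\kappa .
\]
We call a family $V_0,\dots,V_n$ of functions on $\reals$ \emph{sufficiently regular} if it has the following properties.
\begin{itemize}
\item Each $V_j$ is bounded and continuous on $(-\infty,0)$, and continuous with at most linear growth on $[0,\infty)$. In the UBV case it is continuous on $\reals$.
\item On $(0,\infty)$, the distribution $H_j:=\A_jV_j+u_j$ is a function which is integrable on bounded sets. We set $H_j=0$ on $(-\infty,0]$.
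\item If $p<\infty$, then $\A_0V_0=pV_0\ind_{(-\infty,0)}+H_0$ on $\reals$. If $p=\infty$, then $V_0=0$ on $(-\infty,0)$ and $V_0(0)\geq0$.
\end{itemize}

\begin{lemma}\label{L:verification}
Let $V_0,\dots,V_n$ be sufficiently regular. If $H_j\leq0$ almost everywhere for all $j$, and $0\leq V_j-V_{j-1}\leq\kappa\Delta_j$ for all $j\geq1$, then $V_j\geq v_\ast(\cdot,c_j)$ for all $j$.
\end{lemma}
\begin{proof}
Write $V(x,c_j)=V_j(x)$ and $H(x,c_j)=H_j(x)$, and let $\ell$ be admissible. Let $T$ be the minimum of $N$, $\tau_N$, the $N$-th jump time of $\ell$ and, if $p=\infty$, of $\sigma_\infty$. Apply It\^o's formula to $\Lambda_tV^\varepsilon(U_t,\ell_t)$, where $V^\varepsilon(x,c)=\int V(x+\varepsilon y,c)\chi(y)\,\dd y$ and $\chi$ is a smooth probability density supported in $(0,1)$.

As $\varepsilon\to0$, we have $V^\varepsilon\to V$ pointwise and boundedly on $(-\infty,N]$, and $\A_jV_j^\varepsilon+u_j\to H_j$ in $L^1(0,N)$. If $p<\infty$, then $\A_0V_0^\varepsilon-pV_0^\varepsilon$ vanishes on $(-\infty,-\varepsilon)$ and tends to $0$ in $L^1(-1,0)$. Using \eqref{E:occupation}, we obtain
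\begin{multline}\label{E:identity}
V(x,c)=\e_x\Big[\Lambda_TV(U_T,\ell_T)+\int_0^T\Lambda_t\big(u(\ell_t)-H(U_t,\ell_t)\big)\dd t\\
-\sum_{0\leq t\leq T}\Lambda_t\big(V(U_t,\ell_t)-V(U_t,\ell_{t-})\big)\Big].
\end{multline}
The sum is at most $\kappa\int_{[0,T]}\Lambda_t\,\dd\ell_t^\uparrow$. The first term is dominated by a multiple of $\sup_t\ee^{-qt}(1+X_t^+)$, which is integrable. As $N\to\infty$, it tends to $0$, except when $p=\infty$ and $\sigma_\infty<\infty$; then it tends to $\ee^{-q\sigma_\infty}V_0(U_{\sigma_\infty})\geq0$. Therefore $V\geq v_\ell$.
\end{proof}

\section{A family of hysteresis strategies}

Let $0\leq a_1\leq\dots\leq a_n$ and $b_1\leq\dots\leq b_n<\infty$. Assume that, for each $j$, either $a_j<b_j$, or $X$ is BV and $a_j=b_j=0$. Put $a_0=0$ and $b_{n+1}=\infty$. The \emph{$(\mathbf a,\mathbf b)$-strategy} moves from the rate $c_j$ to $c_{j+1}$ as soon as $U\geq b_{j+1}$ and, if $j\geq1$, to $c_{j-1}$ at the first passage time of $U$ below $a_j$. Several moves may take place at the same instant. If $p=\infty$, the rate stays at $0$ from $\sigma_\infty$ on.

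\begin{lemma}\label{L:performance}
Let $V_0,\dots,V_n$ be sufficiently regular. Suppose that $H_j=0$ almost everywhere on $(a_j,b_{j+1})$ for all $j$. Suppose also that, for $j\geq1$, the difference $V_j-V_{j-1}$ equals $0$ on $(-\infty,a_j)$ and $\kappa\Delta_j$ on $[b_j,\infty)$. Then the $(\mathbf a,\mathbf b)$-strategy is admissible, and its performance from $(x,c_j)$ is $V_j(x)$.
\end{lemma}
\begin{proof}
Between two moves, $U$ evolves as an SNLP. In the BV case it passes below a level only by jumping strictly below it, and in the UBV case the $V_j$ are continuous. So cuts do not contribute to the sum in \eqref{E:identity}, which equals $\kappa\int_{[0,T]}\Lambda_t\,\dd\ell^\uparrow_t$. For the same reasons, $V_0(U_{\sigma_\infty})=0$ if $p=\infty$. The term in $H$ vanishes. Now \eqref{E:identity} bounds $\e_x[\int_{[0,T]}\Lambda_t\,\dd\ell_t^\uparrow]$ uniformly in $N$, so the moves do not accumulate. Letting $N\to\infty$ gives the result.
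\end{proof}

It remains to construct one family satisfying the assumptions of both lemmas.

\subsection{Scale functions and two analytic tools}

If $p=\infty$, set $Z=W_0$. If $p<\infty$, let $\Phi$ be the positive root of $\psi(\Phi)=p+q$ and, as in \cite{R19,R23}, set
\[
Z(x)=p\int_0^\infty\ee^{-\Phi y}W_0(x+y)\,\dd y,\qquad x\in\reals .
\]
In that case $Z(x)=\ee^{\Phi x}$ for $x\leq0$, $Z'=\Phi Z-pW_0$ on $(0,\infty)$, and $\A_0Z=pZ\ind_{(-\infty,0)}$.

We use the following standard facts; see \cite[Chapter~8]{K}. The function $W_j$ is log-concave on $(0,\infty)$, and $W_j(0)>0$ if and only if $X$ is BV. Also $W_j'(0+)\in(0,\infty]$, and this limit is infinite if $X$ is BV and $\nu$ is infinite. Under (A1), $W_j'$ is positive and log-convex on $(0,\infty)$ by \cite[Theorem~1.2]{LR}, and so is $Z'$ by \cite{R19}. These derivatives tend to infinity at infinity, so their infima over $(0,\infty)$ are positive.

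Let $K(y)=q+\nu(y,\infty)$. This function is log-convex, and the right derivative of $-K$ is a non-increasing density $f$ of $\nu$. For $t\geq0$, log-convexity implies that
\begin{equation}\label{E:ratios}
x\mapsto\frac{K(x+t)}{K(x)}\ \text{ is non-decreasing},\qquad x\mapsto\frac{f(x-t)}{K(x)}\ \text{ is non-increasing on $(t,\infty)$}.
\end{equation}
In a convolution, a function defined on a half-line $(y,\infty)$ is extended by zero.

\begin{lemma}\label{L:tools}
Let $G$ be locally integrable and bounded on $(-\infty,0)$, let $m\geq0$ and $y\geq0$, and suppose that $\lambda=G(y+)$ exists and is finite. Define
\begin{equation}\label{E:R}
R(x)=q\lambda+\int_{-\infty}^y\big(\lambda-G(t)\big)f(x-t)\,\dd t-mf(x).
\end{equation}
\begin{itemize}
\item[(a)] Let $y>0$, and let $G$ and $\varphi$ be continuous near $y$. If $G$ has a local minimum at $y$ and $\A_j(G+m\delta_0)\leq\varphi$ near $y$, then $\varphi(y)+R(y)\geq0$. If $m=0$, if $G\leq G(y)$ on some $(-\infty,y+\varepsilon)$ and if $\A_jG\geq\varphi$ near $y$, then $\varphi(y)\leq-R(y)\leq-qG(y)$.
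\item[(b)] Suppose that, on $(y,\infty)$, $G$ is continuous and $\A_j(G+m\delta_0)$ is a function $\varphi$. If $J=\varphi+R$ is integrable on bounded subsets of $(y,\infty)$, then
\[
G-\lambda=\alpha W_j(\cdot-y)+W_j*J\quad\text{on $(y,\infty)$},\qquad\text{where }\ \alpha=\lim_{x\downarrow y}\frac{G(x)-\lambda}{W_j(x-y)} .
\]
In particular, $\alpha=0$ if $X$ is BV or if the right derivative of $G$ at $y$ is $0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We may assume that the minimum is strict. Indeed, we can add to $G$ a small multiple of a smooth, non-negative, compactly supported function equal to $(x-y)^4$ near $y$, and let this multiple tend to $0$ at the end. A mollification $G^\varepsilon$ of $G+m\delta_0$ then attains its minimum over a fixed neighbourhood of $y$ at a point $y_\varepsilon\to y$. For small $r>0$,
\[
\A_jG^\varepsilon(y_\varepsilon)\geq-qG^\varepsilon(y_\varepsilon)+\int_r^\infty\big(G^\varepsilon(y_\varepsilon-t)-G^\varepsilon(y_\varepsilon)\big)f(t)\,\dd t .
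\]
Let $\varepsilon\to0$, using the lower semicontinuity of $f$ for the atom. Then let $r\to0$ by monotone convergence. This gives $\varphi(y)\geq-R(y)$. For the second statement, apply the first to $-G$.

(b) Let $G_+=(G-\lambda)\ind_{(y,\infty)}$. Since $G-G_+$ is constant on $(y,\infty)$, we have $\A_j(G-G_++m\delta_0)=-R$ there. So $\A_jG_+-J$ is a distribution supported at $y$, and
\[
G_+-W_j*J=\sum_{k=0}^N\alpha_k\,\partial^kW_j(\cdot-y).
\]
The left-hand side is a function which tends to $0$ at $y+$. If $N\geq1$, integrating $N$ times gives $\alpha_NW_j(t)+o(W_j(t))=o(t^N)$ as $t\downarrow0$. Since $\liminf_{t\downarrow0}W_j(t)/t>0$, we get $\alpha_N=0$. So only the term $k=0$ remains. Its coefficient is the stated limit, because $|W_j*J(x)|\leq W_j(x-y)\int_y^x|J|$.
\end{proof}

We call a continuous function on $(z,\infty)$ a \emph{hook} if, for some $e\in[z,\infty]$, it is non-increasing on $(z,e)$, and convex and non-decreasing on $(e,\infty)$. The sum of a hook and a non-increasing convex function is a hook. Hooks are quasi-convex. Consequently, if a hook $J$ on $(b,\infty)$ takes negative values arbitrarily close to $b$, then
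\begin{equation}\label{E:hook}
J(x)\leq0\quad\Longrightarrow\quad J\leq0\ \text{ on }(b,x].
\end{equation}

\subsection{Ladders}

Given $C\geq0$ and real numbers $s_1,s_2,\dots$, define $F_0=CZ$ and, recursively,
\begin{gather*}
w_j(y)=\big(F_{j-1}'(y)-\theta_j\big)^+\ind_{\{y\geq s_j\}}-\big(F_{j-1}'(y)-\theta_j\big)^-,\qquad y>0,\\
h_j=s_j^-W_j+W_j*w_j,\qquad F_j=F_{j-1}+\Delta_jh_j .
\end{gather*}
Primes denote right derivatives. On $(0,\infty)$,
\begin{equation}\label{E:hprime}
h_j'=s_j^-W_j'+W_j(0)w_j+W_j'*w_j .
\end{equation}
The function $F_j$ will be the value at rate $c_j$, continued beyond the level where this rate is abandoned. The number $s_j$ is the level of the $j$-th cut if it is positive; otherwise it measures the lack of smooth fit at $0$. The next three properties follow from \eqref{E:hprime} by induction.
\begin{itemize}
\item[(F1)] $F_j$ is locally absolutely continuous on $[0,\infty)$. On $(0,\infty)$, $F_j'$ is right-continuous, and it is continuous outside $\{s_1,\dots,s_j\}$. The jump of $F_j$ at $0$ is non-negative, and it is zero in the UBV case.
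\item[(F2)] If the parameters converge, then $F_j$ converges locally uniformly. The derivatives $F_j'$ converge in $L^1(0,N)$ for each $N$ and locally uniformly on $(0,\infty)\setminus\{s_1,\dots,s_j\}$. They stay bounded on compact subsets of $(0,\infty)$ and bounded below on $(0,1]$.
\item[(F3)] $F_j'(0+)$ exists in $(-\infty,\infty]$. In the UBV case it is at least $F_0'(0+)$. In the BV case it is infinite if $\nu$ is infinite and $F_j$ jumps at $0$.
\end{itemize}
For (F3), note that $h_j'\geq0$ near $0$ if $F_{j-1}'(0+)=\infty$. Otherwise $h_j'(0+)=s_j^-W_j'(0+)+W_j(0)w_j(0+)$, with the convention $0\cdot\infty=0$.

Set
\[
a_j=s_j^+,\qquad z_j=\inf\{x>0\colon F_{j-1}'(x)<\theta_j\},\qquad b_j=\inf\{x>0\colon h_j'(x)<0\}.
\]
By \eqref{E:hprime}, $b_j\geq z_j$. When $b_j<\infty$, let $M_j=h_j(b_j)$ and $d_j(x)=h_j(x\wedge b_j)$. The function $d_j$ is non-decreasing. On $(b_j,\infty)$, define
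\begin{gather*}
R_j(x)=qM_j+\int_{-\infty}^{x}\big(M_j-d_j(t)\big)f(x-t)\,\dd t=\int_{[0,b_j]}K(x-t)\,d_j(\dd t),\\
J_j=F_{j-1}'-\theta_j+R_j,\qquad L_j=F_j'-\theta_j+R_j .
\end{gather*}
The function $R_j$ is convex and non-increasing, and it tends to $qM_j$ at infinity.

We say that $(C,s_1,\dots,s_i)$ is a \emph{ladder of height $i$} if $b_j<\infty$ and $M_j=\kappa$ for all $1\leq j\leq i$. A ladder of height $i$ is \emph{well-shaped} if its truncations are well-shaped and the following two conditions hold, with $\theta_0=\infty$.
\begin{itemize}
\item[(O)] $d_1\geq\dots\geq d_i$, $\ a_1\leq\dots\leq a_i$ and $b_1\leq\dots\leq b_i$.
\item[(S)] Let $\theta\leq\theta_i$ be a real number such that $z=\inf\{x>0\colon F_i'(x)<\theta\}$ is finite. Then $z>a_i$ or $z=a_i=0$, and $F_i'>\theta$ on $(0,z)$. On $(z,\infty)$, $F_i'$ is a hook, and it is non-increasing if it takes a negative value.
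\end{itemize}
As $Z'$ is positive and convex, every $C\geq0$ is a well-shaped ladder of height $0$.

\begin{lemma}\label{L:rung}
Let $(C,s_1,\dots,s_{j-1})$ be a well-shaped ladder with $z_j<\infty$.
\begin{itemize}
\item[(a)] If $s_j\geq z_j$, then $b_j=z_j$ and $M_j=0$.
\item[(b)] Suppose that $s_j<z_j$ and $b_j<\infty$. Then either $b_j>a_j$ and $h_j$ is continuously differentiable near $b_j$ with $h_j'(b_j)=0$, or $X$ is BV and $b_j=a_j=0$. We have $\A_jh_j=(F_{j-1}'-\theta_j)\ind_{(a_j,\infty)}$ on $(0,\infty)$, and
\begin{equation}\label{E:cut}
h_j-d_j=W_j*J_j=W_{j-1}*L_j .
\end{equation}
Both $J_j$ and $L_j$ take negative values arbitrarily close to $b_j$.
\item[(c)] The level $b_j$ is non-increasing in $s_j$, and $M_j$ is strictly decreasing in $s_j$ in the range covered by {\rm(b)}. Among the vectors $(C,s_1,\dots,s_j)$ whose truncation is a well-shaped ladder, those with $b_j<\infty$ form a relatively open set, on which $M_j$ is continuous.
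\end{itemize}
\end{lemma}
\begin{proof}
(a) By (S), there is $z'\in(z_j,\infty]$ such that $w_j$ is zero on $(0,z_j)$, negative on $(z_j,z')$ and non-negative on $(z',\infty)$. The claim follows from \eqref{E:hprime}.

(b) Here $w_j=(F_{j-1}'-\theta_j)\ind_{[a_j,\infty)}$. If $b_j>0$, then $b_j$ exceeds $a_1,\dots,a_j$, by (O), (S) and $b_j\geq z_j$. So $h_j'$ is continuous near $b_j$ and vanishes at $b_j$. If $b_j=0$, then $s_j<0$, and $X$ must be BV, since otherwise $h_j'>0$ near $0$ by \eqref{E:hprime}.

In the first case, $R_j$ is integrable near $b_j$ because $h_j$ is Lipschitz there and $\int_0^1tK(t)\,\dd t<\infty$. In the second case, $R_j=M_jK$ is integrable near $0$. Lemma~\ref{L:tools}(b) gives the first equality in \eqref{E:cut}, and the second follows from $\A_{j-1}=\A_j+\Delta_j\partial$. If $J_j$ or $L_j$ were non-negative on some $(b_j,b_j+\varepsilon)$, then $h_j$ would be non-decreasing there. This contradicts the definition of $b_j$.

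(c) Decreasing $s_j$ adds a non-negative measure to $s_j^-\delta_0+w_j$, so it does not decrease $h_j'$ or $b_j$. In the range of (b), this measure is non-zero by (S) and is carried by $[0,a_j]$. So $h_j$ increases strictly at the former level $b_j$, and therefore $M_j$ increases strictly.

Next we prove that
\begin{equation}\label{E:max}
h_j'(x)<0\quad\Longrightarrow\quad M_j=\max_{[0,x]}h_j .
\end{equation}
If this fails, there is $y\in(b_j,x]$ such that $h_j(y)>M_j$ and $h_j\leq h_j(y)$ on some $(-\infty,y+\varepsilon)$. In case (a), $h_j\leq0$ up to $z'$, so $y>z'$ and $\A_jh_j\geq0$ near $y$. This contradicts Lemma~\ref{L:tools}(a). In case (b), that lemma gives
\[
0\geq F_{j-1}'(y)-\theta_j+qh_j(y)+\int_{-\infty}^y\big(h_j(y)-h_j(t)\big)f(y-t)\,\dd t>J_j(y).
\]
Now $J_j$ is a hook by (S). So \eqref{E:hook} and \eqref{E:cut} give $h_j(y)\leq M_j$, a contradiction.

If $b_j<\infty$, choose $x\notin\{s_1,\dots,s_j\}$ with $h_j'(x)<0$. By (F2), this inequality persists for nearby parameters, and \eqref{E:max} gives the continuity of $M_j$.
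\end{proof}

To a ladder of height $i$ we associate the functions
\begin{equation}\label{E:V}
V_j=F_i-\sum_{l=j+1}^i\Delta_ld_l=F_j+\sum_{l=j+1}^i\Delta_l(h_l-d_l),\qquad0\leq j\leq i,
\end{equation}
and $H_j=\A_jV_j+u_j$ on $(0,\infty)$. In the next lemma, $b_{i+1}=\infty$.

\begin{lemma}\label{L:order}
Consider a ladder of height $i\geq1$ whose truncation at height $i-1$ is well-shaped. Then {\rm(O)} holds, each $H_j$ is a function integrable on bounded sets, and $V_0=CZ+W_0*H_0$. Moreover, almost everywhere,
\[
H_j=0\ \text{ on }(a_j,b_{j+1}),\qquad H_j\leq0\ \text{ on }(0,b_i),\qquad H_j\leq(c_i-c_j)L_i\ \text{ on }(b_i,\infty).
\]
\end{lemma}
\begin{proof}
Since $\kappa>0$, Lemma~\ref{L:rung}(b) applies at every height. To prove (O), let $i\geq2$, $j=i-1$ and $D=h_i-h_j$. On $(0,b_j)$ we have $h_j'\geq0$, and on $(0,a_j)$ we have $F_{j-1}'>\theta_j$. Hence, on $(0,b_j)$,
\[
\A_ih_j=(F_{j-1}'-\theta_j)\ind_{(a_j,\infty)}-\Delta_ih_j'\leq F_{j-1}'-\theta_j\leq F_j'-\theta_i .
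\]
Thus $\A_iD\geq0$ on $(a_i,b_j)$, while $D\leq0$ on $(-\infty,a_i)$.

Suppose that $d_i(y)>d_j(y)$ for some $y$. Then $y<b_j$. Replacing $y$ by $y\wedge b_i$, we may assume that $y\leq b_i$, so that $D(y)>0$. For $x\in(y,b_j]$, the maximum of $D$ over $[0,x]$ is positive. It is not attained in $(0,a_i]$, where $D\leq0$, nor in $(a_i,x)$, by Lemma~\ref{L:tools}(a). If it were attained at $0$, then $X$ would be BV and $a_i=0$. Lemma~\ref{L:tools}(b) would then give $D-D(0)=W_i*(\A_iD+D(0)K)>0$ on $(0,b_j)$, which is absurd. So the maximum is attained only at $x$. Hence $D$ and $h_i=D+h_j$ are increasing on $[y,b_j]$. It follows that $b_i\geq b_j$ and $\kappa\geq h_i(b_j)>h_j(b_j)=\kappa$. This contradiction shows that $d_i\leq d_j$.

As $d_i>0$ on $(a_i,\infty)$ and $d_j=0$ on $(-\infty,a_j)$, we get $a_j\leq a_i$. Suppose that $b_i<b_j$. On $(b_i,b_j)$ we would have $h_j=\kappa$, hence $F_j'=F_{j-1}'$ and $F_{j-1}'-\theta_j=\A_jd_j\geq-R_i$. So $J_i\geq0$ there, contrary to Lemma~\ref{L:rung}(b). This proves (O). In particular,
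\begin{equation}\label{E:LJ}
R_k\leq R_{k+1}\quad\text{and}\quad L_k\leq J_{k+1}\quad\text{on }(b_{k+1},\infty),\qquad1\leq k<i .
\end{equation}

By \eqref{E:cut}, $\A_j(h_l-d_l)=J_l+(c_l-c_j)(h_l-d_l)'$ is a locally integrable function on $\reals$. Also, by induction on $j$,
\begin{equation}\label{E:AF}
\A_jF_j+u_j=\sum_{l=1}^j\Delta_l(\theta_l-F_{l-1}')\ind_{(0,a_l)}\leq0\qquad\text{on }(0,\infty).
\end{equation}
This gives the integrability of $H_j$ and the formula for $V_0$. As $V_j=F_j$ on $(-\infty,b_{j+1})$, it also shows that $H_j\leq0$ on $(0,b_{j+1})$, with equality on $(a_j,b_{j+1})$.

For $j<k\leq i$, we have $V_j=F_k-\sum_{l=j+1}^k\Delta_ld_l$ on $(-\infty,b_{k+1})$. So, on $(b_k,b_{k+1})$,
\[
H_j=\sum_{l=j+1}^k\Delta_l\big(F_k'-\theta_l+R_l\big)\leq(c_k-c_j)L_k .
\]
It remains to show that $L_k\leq0$ on $(b_k,b_{k+1})$ when $k<i$. Since $L_k$ takes negative values arbitrarily close to $b_k$, so does $F_k'-\theta_k$. By (S), $F_k'$ and $L_k$ are therefore hooks on $(b_k,\infty)$. By \eqref{E:LJ} and Lemma~\ref{L:rung}(b), $L_k$ is negative at some point beyond $b_{k+1}$. We conclude with \eqref{E:hook}.
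\end{proof}

The next lemma closes the induction.

\begin{lemma}\label{L:shape}
Every ladder with $C>0$ is well-shaped. In particular, $F_j'$ and $L_j$ are hooks on $(b_j,\infty)$ at each height $j\geq1$ of such a ladder.
\end{lemma}
\begin{proof}
By induction and Lemma~\ref{L:order}, we need only prove (S) at a height $i\geq1$, knowing that the truncation is well-shaped. Write $F=F_i$ and $a=a_i$, and let $m\geq0$ be the jump of $F$ at $0$. For $\rho\geq0$, let $G_\rho=F'-\rho F$ on $\reals\setminus\{0\}$. This function is continuous on $(a,\infty)$, and \eqref{E:AF} gives
\[
\A_i(G_\rho+m\delta_0)=\rho u_i\qquad\text{on }(a,\infty).
\]
For $x<0$, we have $G_\rho(x)=C(\Phi-\rho)\ee^{\Phi x}$ if $p<\infty$, and $G_\rho(x)=0$ if $p=\infty$.

\smallskip
\emph{Step 1. Let $y>a$ or $y=a=0$. Suppose that $\lambda=G_\rho(y+)$ is finite and that $G_\rho\geq\lambda$ on some $(0,y+\varepsilon)$. Suppose also that $G_\rho(0-)\geq0$ or $G_\rho(0-)>\lambda$. Then $G_\rho$ is non-decreasing on $(y,\infty)$, and $J:=\rho u_i+R\geq0$ there, where $R$ is given by \eqref{E:R} with $G=G_\rho$.}

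If $G_\rho(0-)\geq0$, then $G_\rho'\geq0$ on $(-\infty,0)$. An integration by parts gives
\begin{multline*}
J(x)=\rho u_i+\big(\lambda-G_\rho(0-)\big)K(x)+\int_{-\infty}^0K(x-t)G_\rho'(t)\,\dd t\\
-mf(x)-\int_0^y\big(G_\rho(t)-\lambda\big)f(x-t)\,\dd t ,
\end{multline*}
so $J/K$ is non-decreasing by \eqref{E:ratios}. If $\lambda<G_\rho(0-)<0$, then $G_\rho\geq\lambda$ on all of $(-\infty,y)$, so $J$ itself is non-decreasing. In both cases, once $J$ is non-negative, it remains so.

Let $y>a$. Lemma~\ref{L:tools}(a) gives $J(y)\geq0$, so $J$ is non-negative and locally bounded on $[y,\infty)$. Lemma~\ref{L:tools}(b) applies with $\alpha\geq0$ and shows that $G_\rho$ is non-decreasing.

Let $y=0$ and let $X$ be BV. Then $K$ is integrable near $0$, and so is $mf$, by (F3) and the finiteness of $\lambda$. Hence $G_\rho-\lambda=W_i*J$. This is non-negative near $0$, so $J\geq0$ at points arbitrarily close to $0$. Therefore $J\geq0$ everywhere, and $G_\rho$ is non-decreasing.

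Let $y=0$ and let $X$ be UBV. Then $m=0$, and $\lambda\geq G_\rho(0-)$ by (F3). So our assumption gives $G_\rho(0-)\geq0$. Hence $0\leq G_\rho\leq\lambda$ on $(-\infty,0)$ and $J\geq0$. Also $q\lambda+\rho u_i>0$, because $\lambda\geq CZ'(0+)>0$ when $\rho=0$. Set $G_\rho(0)=\lambda$ and let $x>0$. By Lemma~\ref{L:tools}(a), the maximum of $G_\rho$ over $[0,x]$ is not attained in $(0,x)$. Since $G_\rho\geq\lambda$ near $0$, it is not attained at $0$ either. So it is attained only at $x$, and $G_\rho$ is increasing.

\smallskip
\emph{Step 2: the case $\rho=0$.} Let $\theta$ and $z$ be as in (S). On $(0,z_i)$ we have $F'\geq F_{i-1}'>\theta_i$, so $z\geq z_i$. Since $s_i<z_i$, it follows that $z>a$ or $z=a=0$. If $F'(y)=\theta$ for some $y\in(0,z)$, then $y>a$, and Step~1 shows that $F'$ never goes below $\theta$. This is false, so $F'>\theta$ on $(0,z)$.

If $F'$ is non-increasing on $(z,\infty)$, we are done. Otherwise, consider any $z<x_1<x_2$ with $F'(x_1)<F'(x_2)$. The infimum $\lambda$ of $F'$ over $(0,x_2]$ equals $F'(y+)$ for some $y\in[z,x_2)$. By Step~1, $F'$ is non-decreasing on $(y,\infty)$. As this holds for every such pair, $F'$ is first non-increasing and then non-decreasing on $(z,\infty)$. Moreover $\lambda\geq0$, since $\lambda<0$ would make $R$ negative in \eqref{E:R}. So $F'\geq0$ and $F$ is non-decreasing on $\reals$.

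Let $e\geq z$ be the largest point at which $F'(e+)=\lambda$. On $(e,\infty)$, $F'$ is positive and non-decreasing. It remains to prove that it is convex there.

\smallskip
\emph{Step 3: if $p<\infty$, then $\inf_{(0,\infty)}G_\Phi<0$.} Suppose first that $b_i>0$. For $y\geq0$, the ratio $W_0(x-y)/Z(x)$ is non-decreasing in $x$, by the log-concavity of $W_0$ and the definition of $Z$. Lemma~\ref{L:order} then shows that $V_0/Z$ is non-increasing on $(0,b_i]$. By \eqref{E:V} and Lemma~\ref{L:rung}(b), $V_0$ has derivative $F'(b_i)$ at $b_i$, and $V_0(b_i)\leq F(b_i)$. Since $F(b_i)\geq C>0$,
\[
F'(b_i)\leq F(b_i)\frac{Z'(b_i)}{Z(b_i)}<\Phi F(b_i).
\]
If $b_i=0$, then $X$ is BV and $b_l=0$ for all $l\leq i$. By induction on $l$, each $h_l'(0+)$ exists and is non-positive. Hence $F'(0+)\leq CZ'(0+)<C\Phi\leq\Phi F(0)$.

\smallskip
\emph{Step 4: the case $\rho>0$.} We claim that, for some $e_\rho\in[e,\infty]$, the function $G_\rho$ is non-increasing on $(e,e_\rho)$ and non-decreasing on $(e_\rho,\infty)$. Note that $G_\rho\geq G_\rho(e+)$ on $(0,e)$, because $e$ minimizes $F'$ and $F$ is non-decreasing. Let $e<x_1<x_2$ satisfy $G_\rho(x_1)<G_\rho(x_2)$. The infimum $\lambda_\rho$ of $G_\rho$ over $(0,x_2]$ then equals $G_\rho(y+)$ for some $y\in[e,x_2)$. As in Step~2, the claim follows if Step~1 applies at $y$.

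It does apply when $p=\infty$ or $\rho\leq\Phi$, since $G_\rho(0-)\geq0$. Let $p<\infty$ and $\rho>\Phi$. Then $G_\rho=G_\Phi-(\rho-\Phi)F$ is non-increasing on $(e,e_\Phi)$, so $x_2>e_\Phi$. By Step~3,
\[
\lambda_\rho\leq G_\rho(e_\Phi+)=\inf_{(0,\infty)}G_\Phi-(\rho-\Phi)F(e_\Phi)<-(\rho-\Phi)C=G_\rho(0-).
\]
So Step~1 applies in this case too.

Finally, let $\eta=F'\circ F^{-1}$ on the interval $F((e,\infty))$. This function is non-decreasing, and we have shown that $v\mapsto\eta(v)-\rho v$ is quasi-convex for every $\rho\geq0$. Taking for $\rho$ the slope of any chord of $\eta$, we see that $\eta$ is convex. Since $F$ is convex on $(e,\infty)$, so is $F'=\eta\circ F$. This proves (S). The last assertion of the lemma follows as at the end of the proof of Lemma~\ref{L:order}.
\end{proof}

\subsection{The choice of the ladder}

\begin{lemma}\label{L:existence}
There is a ladder of height $n$, with $C>0$, such that $F_n'$ is non-negative on $(0,\infty)$ and non-increasing on $(b_n,\infty)$.
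\end{lemma}
\begin{proof}
We start with two observations. First, suppose that $F_{j-1}'$ is monotone and $\A_{j-1}F_{j-1}$ is constant near $+\infty$. Then
\begin{equation}\label{E:limit}
F_{j-1}'(\infty)\in\{-\infty,0,\infty\}\quad\text{and, if $j\leq n$, $h_j$ is not both non-decreasing and bounded by $\kappa$.}
\end{equation}
Indeed, if $G$ has a finite limit at $+\infty$, then the translates $\A_c(G+m\delta_0)(\cdot+t)$ converge to $-qG(\infty)$ as distributions when $t\to\infty$. With $G=F_{j-1}'$, this gives the first claim. If $h_j$ were non-decreasing and bounded by $\kappa$, then $G=h_j$ would give $F_{j-1}'(\infty)=\theta_j-qh_j(\infty)\in(0,\infty)$, which contradicts the first claim.

Second, by \eqref{E:hprime} and (F2), the following holds locally uniformly in $(C,s_1,\dots,s_{j-1})$:
\begin{equation}\label{E:negative}
b_j\geq1\ \text{ and }\ h_j(1)>\kappa\qquad\text{if $s_j$ is negative and $|s_j|$ is large enough.}
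\end{equation}

Call a ladder of height $i\geq1$ \emph{low} if $F_i'$ takes a negative value. Let $S$ be the set of $C>0$ which are the first entry of a low ladder.

\smallskip
\emph{Step 1. A well-shaped ladder of height $i<n$, with $F_i'$ non-negative and eventually non-increasing, extends to a low ladder.} Let $j=i+1$. By \eqref{E:AF} and \eqref{E:limit}, $F_i'\to0$. So $z_j<\infty$, and the hook $F_i'$ is non-increasing on $(z_j,\infty)$. By Lemma~\ref{L:rung}, $I=\{s_j\colon b_j<\infty\}$ is an open interval containing $[z_j,\infty)$, and $M_j$ is continuous on $I$ and vanishes at $z_j$. For $s_j\in I$ with $s_j<z_j$, the function $J_j$ is non-increasing, hence negative. So \eqref{E:cut} gives $h_j\leq M_j$ and $h_j'\to-\infty$.

Suppose that $M_j<\kappa$ throughout $I$. Then $\inf I$ is finite by \eqref{E:negative}. For $s_j=\inf I$, the function $h_j$ is non-decreasing, and it is bounded by $\kappa$ by continuity. This contradicts \eqref{E:limit}. So $M_j=\kappa$ for some $s_j$, and then $F_j'\to-\infty$.

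\smallskip
\emph{Step 2. The set $S$ is open, non-empty and bounded.} Take a low ladder of height $i$, with $C>0$ or $i=1$. By Lemma~\ref{L:rung}(c), for small $\varepsilon>0$, replacing $s_j$ by $s_j-\varepsilon$ or by $s_j+\varepsilon$ keeps $b_j$ finite and gives $M_j>\kappa$ or $M_j<\kappa$, respectively. These properties persist if the ladder of height $j-1$ is replaced by a nearby well-shaped one. By the intermediate value theorem, Lemma~\ref{L:shape} and induction on $j$, every $C'>0$ close to $C$ is the first entry of a ladder of height $i$ close to the given one. This ladder is low by (F2). So $S$ is open.

Step~1, with $i=0$ and $C=0$, gives a low ladder of height $1$. Hence $S$ contains all small $C>0$. If $C\inf_{(0,\infty)}Z'\geq\theta_1$, then $b_1\geq z_1=\infty$, so $C\notin S$.

\smallskip
\emph{Step 3: compactness.} Let $C=\sup S$, so that $C>0$ and $C\notin S$. Take low ladders $(C^k,s_1^k,\dots,s_i^k)$ of a common height $i$, with $C^k\to C$. We show by induction on $j$ that, along a subsequence, $s_j^k$ and $b_j^k$ have finite limits $s_j$ and $\bar b_j$.

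Assume this for the indices below $j$. By (F2), \eqref{E:AF} and Lemma~\ref{L:shape}, the derivatives $(F_{j-1}^k)'$ are hooks on a common half-line $(B,\infty)$, on which their limit $F_{j-1}'$ is quasi-convex and $\A_{j-1}F_{j-1}$ is constant. So \eqref{E:limit} applies. If $z_j^k\to\infty$ along a subsequence, then $F_{j-1}'$ is non-increasing and at least $\theta_j$ on $(B,\infty)$, which \eqref{E:limit} excludes. Hence $s_j^k<z_j^k$ is bounded above. It is bounded below by \eqref{E:negative}, so we may assume that it converges. If $b_j^k\to\infty$ along a subsequence, then the limit $h_j$ is non-decreasing and bounded by $\kappa$, which \eqref{E:limit} also excludes.

\smallskip
\emph{Step 4. The limit is a ladder.} Each $h_j$ is non-decreasing on $[0,\bar b_j]$, with $h_j(\bar b_j)=\kappa$. In this step, define $d_j,R_j,J_j,L_j$ with $\bar b_j$ in place of $b_j$. Then $J_j^k\to J_j$ and $L_j^k\to L_j$ locally uniformly on $(\bar b_j,\infty)$, and \eqref{E:LJ} passes to the limit. By (S), $(F_i^k)'$ is non-increasing on $(b_i^k,\infty)$. So $F_i'$ is non-increasing on $(\bar b_i,\infty)$, and $F_i'(\infty)\leq0$ by \eqref{E:limit}. As $R_i\to q\kappa<\theta_i$, the function $L_i$ takes a negative value.

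Suppose that $L_j(x)<0$ for some $j\leq i$ and $x>\bar b_j$. For some $\varepsilon>0$ and all large $k$, we have $L_j^k\leq-\varepsilon$ on $[x-\varepsilon,x]$, and then $L_j^k\leq0$ on $(b_j^k,x]$ by \eqref{E:hook}. Letting $k\to\infty$ in \eqref{E:cut}, we get
\[
h_j(x)\leq\kappa-\varepsilon\int_0^\varepsilon W_{j-1}(t)\,\dd t<\kappa .
\]
So $h_j'$ takes a negative value. Since $h_j(\bar b_j)>0$, either $X$ is BV and $\bar b_j=0$, or $\bar b_j>a_j$. In the second case $h_j$ is continuously differentiable near $\bar b_j$, with $h_j'(\bar b_j)\geq0$. In both cases Lemma~\ref{L:tools}(b) applies with $\alpha\geq0$, and gives $h_j-\kappa\geq W_j*J_j$ on $(\bar b_j,\infty)$. Therefore $J_j$ takes a negative value. If $j\geq2$, then so does $L_{j-1}$, by \eqref{E:LJ}.

By downward induction, $b_j<\infty$ for all $j\leq i$ at the limiting parameters. By upward induction, Lemmas~\ref{L:rung}(c) and~\ref{L:shape} now give $M_j=\kappa$ for all $j\leq i$. So the limit is a ladder.

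Since $C\notin S$, this ladder is not low, that is, $F_i'\geq0$. As $F_i'$ is eventually non-increasing, Step~1 forces $i=n$. Finally, a hook which is eventually non-increasing is non-increasing.
\end{proof}

\section{An optimal strategy}

We can now solve the problem. Recall that we have reduced it to the case of free cuts. For $\kappa_\downarrow>0$, replace each $\theta_j$ by $\theta_j+q\kappa_\downarrow$ and subtract $\kappa_\downarrow c$ from the value function at $(x,c)$.

\begin{theorem}\label{T:finite}
Assume {\rm(A1)--(A3)}, let $p\in(0,\infty]$ and let $\menu=\{c_0,\dots,c_n\}$. There is a unique ladder of height $n$, with $C>0$, such that $F_n'$ is non-negative on $(0,\infty)$ and non-increasing on $(b_n,\infty)$. Its thresholds satisfy $a_1\leq\dots\leq a_n$ and $b_1\leq\dots\leq b_n<\infty$, and $a_j<b_j$ unless $X$ is BV and $a_j=b_j=0$. The $(\mathbf a,\mathbf b)$-strategy is optimal for every initial state, and
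\[
v_\ast(x,c_j)=
\begin{cases}
F_j(x) & \text{for $x<b_{j+1}$,}\\
F_k(x)-\kappa(c_k-c_j) & \text{for $b_k\leq x<b_{k+1}$, where $j<k\leq n$.}
\end{cases}
\]
The marginal value $\big(v_\ast(x,c_j)-v_\ast(x,c_{j-1})\big)/\Delta_j$ is non-decreasing in $x$ and non-increasing in $j$.
\end{theorem}
\begin{proof}
Such a ladder exists by Lemma~\ref{L:existence}, and it is well-shaped by Lemma~\ref{L:shape}. The statements on the thresholds are (O) and Lemma~\ref{L:rung}(b). Define $V_0,\dots,V_n$ by \eqref{E:V}. They grow at most linearly, as $F_n$ does, and they are sufficiently regular by (F1) and Lemma~\ref{L:order}.

The function $L_n$ is non-increasing and takes negative values arbitrarily close to $b_n$, so it is negative. Lemma~\ref{L:order} then gives $H_j\leq0$ almost everywhere, with equality on $(a_j,b_{j+1})$. Moreover $V_j-V_{j-1}=\Delta_jd_j$, where $d_j$ is non-decreasing, vanishes on $(-\infty,a_j)$ and equals $\kappa$ on $[b_j,\infty)$. By Lemmas~\ref{L:verification} and~\ref{L:performance}, the $(\mathbf a,\mathbf b)$-strategy is optimal and $v_\ast(\cdot,c_j)=V_j$. The marginal value is $d_j$, which is non-increasing in $j$ by (O).

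For any such ladder, $v_\ast(\cdot,0)=CZ$ on $(-\infty,b_1]$, where $b_1>0$ or $Z(0)>0$. This determines $C$. The numbers $s_1,\dots,s_n$ are then determined one after the other, by Lemma~\ref{L:rung}(c).
\end{proof}

\begin{remark}
Take $\menu=\{0,\cmax\}$ and $u(c)=c$, with a start-up cost $\beta=\kappa\cmax<\cmax/q$. It is optimal to start paying at $b_1$ and to stop below $a_1$. If $a_1>0$, then
\[
v_\ast(x,\cmax)=CZ(x)+\cmax\int_{a_1}^{x\vee a_1}W_{\cmax}(x-y)\big(CZ'(y)-1\big)\,\dd y .
\]
In all cases, $v_\ast(x,0)$ equals $CZ(x)$ up to $b_1$ and $v_\ast(x,\cmax)-\beta$ beyond it. This is the counterpart, for a bounded rate, of the $(a,b)$-strategy of \cite{L09,R23}.
\end{remark}

We turn to $\menu=[0,\cmax]$. Let $a\leq b$ be non-decreasing functions on $(0,\cmax)$. We say that $\ell$ \emph{follows the curves} $(a,b)$ if the following holds almost surely, for every $r\in(0,\cmax)$ at which $a$ and $b$ are continuous and for all $0\leq s\leq t$, with $t<\sigma_\infty$ if $p=\infty$.
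\begin{itemize}
\item[(H1)] If $U_t>b(r)$, then $\ell_t\geq r$. If $U_t<a(r)$, then $\ell_t\leq r$.
\item[(H2)] If $\ell_s<r$ and $\sup_{[s,t]}U<b(r)$, then $\ell_t\leq r$. If $\ell_s>r$ and $\inf_{[s,t]}U>a(r)$, then $\ell_t\geq r$. For $s=0$, this also holds with $\ell_{0-}$ in place of $\ell_0$.
\end{itemize}
In words, the rate moves only as much as is needed to keep $(U,\ell)$ between the two curves.

Let $v^k$ be the value function for the set of rates $\{j2^{-k}\cmax\colon0\leq j\leq2^k\}$, and let $[c]_k$ be the largest of these rates not exceeding $c$.

\begin{theorem}\label{T:continuum}
Assume {\rm(A1)--(A3)}, let $p\in(0,\infty]$ and let $\menu=[0,\cmax]$.
\begin{itemize}
\item[(a)] We have $v_\ast(x,c)=\lim_kv^k(x,[c]_k)$. In particular, $v_\ast$ does not depend on the filtered probability space. It is concave in $c$, and $v_\ast(x,c')-v_\ast(x,c)$ is non-decreasing in $x$ for $c'>c$.
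\item[(b)] Suppose that $p<\infty$ or that $X$ is UBV. Then there are non-decreasing functions $a\leq b$ from $(0,\cmax)$ to $[0,\infty)$ with the following property. For every initial state, some filtered probability space carries a copy of $X$ and an optimal strategy which follows the curves $(a,b)$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) As cuts are free, $v^k(x,[c]_k)\leq v_\ast(x,c)$. Conversely, let $\ell$ be admissible. We may assume that $\ell^\uparrow$ is bounded: set the rate to $0$ from the first time that $\ell^\uparrow$ reaches $N$, and let $N\to\infty$ by monotone convergence.

Put $\varepsilon=2^{-k}\cmax$. For $1\leq j<2^k$, consider a switch which is initially on if and only if $c\geq j\varepsilon$. It is turned on when $\ell\geq(j+1)\varepsilon$ and turned off when $\ell$ passes below $j\varepsilon$. Let $\ell^k$ be $\varepsilon$ times the number of switches which are on. Then $\ell-2\varepsilon\leq\ell^k\leq\ell$, so $0\leq U^k_t-U_t\leq2\varepsilon t$. Hence $\ell^k$ is admissible and $\Lambda^k\to\Lambda$ pointwise.

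Each time the $j$-th switch is turned on, $\ell$ completes an upcrossing of $[j\varepsilon,(j+1)\varepsilon]$. So $\ell^{k,\uparrow}\leq\ell^\uparrow$ and, since $\Lambda^k$ is decreasing, $\int\Lambda^k\,\dd\ell^{k,\uparrow}\leq\int\Lambda^k\,\dd\ell^\uparrow$. Dominated convergence gives $\liminf_kv^k(x,[c]_k)\geq v_\ell(x,c)$. The other claims follow from Theorem~\ref{T:finite}, because the marginal values there lie in $[0,\kappa]$.

(b) For $r\in((j-1)2^{-k}\cmax,j2^{-k}\cmax]$, let $a^k(r)$ and $b^k(r)$ be the $j$-th optimal thresholds for $v^k$. By Helly's theorem, along a subsequence these functions converge to non-decreasing functions $a\leq b$, with values in $[0,\infty]$, at all continuity points of the limits.

Fix $(x,c)$. Let $\ell^k$ cut the rate to $[c]_k$ and then follow the strategy of Theorem~\ref{T:finite}. Since $v^k\geq0$, we have $\kappa\,\e_x[\int\Lambda^k\,\dd\ell^{k,\uparrow}]\leq u(\cmax)/q$. So $\ell^{k,\uparrow}_t$ and $\ell_t^{k,\downarrow}$ have bounded means for each $t$, and the associated random measures on $[0,\infty)$ are tight for the vague topology. By Skorokhod's representation theorem, we may assume that, along a further subsequence, $(X^k,\dd\ell^{k,\uparrow},\dd\ell^{k,\downarrow})$ converges almost surely to a limit $(X,\mu^\uparrow,\mu^\downarrow)$. Here the $X^k$ are copies of the L\'evy process, converging in the $J_1$ topology.

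Set $\ell_t=c+\mu^\uparrow[0,t]-\mu^\downarrow[0,t]$. Then $\ell^k_t\to\ell_t$ outside a countable set of times, and $U^k\to U$ in the $J_1$ topology. The independence of future increments from the past is preserved in the limit. So $X$ is a L\'evy process for the usual augmentation of the filtration generated by $(X,\ell)$.

Let $p<\infty$. If $U_t<0$, then $U^k<0$ on each compact subinterval of some $(t,t+\varepsilon)$ for large $k$, so $\ell_t=0$. Thus $\ell$ is admissible. By \eqref{E:occupation}, $U$ spends no time at $0$, and so $\Lambda^k\to\Lambda$ locally uniformly.

Let $p=\infty$ and let $X$ be UBV. Let $T$ be the increasing limit of the first passage times of $U$ below $\varepsilon$, as $\varepsilon\downarrow0$. By quasi-left-continuity, $U_T\leq0$ on $\{T<\infty\}$. We have $U_{T+t}-U_T\leq X_{T+t}-X_T$, and $0$ is regular for $(-\infty,0)$. Therefore $T=\sigma_\infty$, which implies that $\sigma_\infty^k\to\sigma_\infty$. So $\ell$ is again admissible.

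In both cases the expected utilities converge. Also $\int\Lambda\,\dd\ell^\uparrow\leq\int\Lambda\,\dd\mu^\uparrow\leq\liminf_k\int\Lambda^k\,\dd\ell^{k,\uparrow}$. By Fatou's lemma and part (a), $v_\ell(x,c)\geq v_\ast(x,c)$, so $\ell$ is optimal.

Suppose that $s<t$, $\ell_s<r$ and $\sup_{[s,t]}U<b(r)$. By right-continuity, the same holds at slightly later times $s'<t'$, which we choose so that $X$ is continuous at both and $\ell^k\to\ell$ at both. For large $k$, we then have $\ell^k_{s'}<r$ and $\sup_{[s',t']}U^k<b^k(r)$, and hence $\ell^k_{t'}<r$. Letting $k\to\infty$ and then $t'\downarrow t$ gives $\ell_t\leq r$. The other implications in (H1) and (H2) pass to the limit in the same way.

Finally, suppose that $b=\infty$ on an interval $(r_0,\cmax)$, and take $r$ in this interval. By (H2), the optimal strategy started with rate $0$ never exceeds $r$. By \eqref{E:parts} and (A3), this gives $v_\ast(x,0)\leq u(r)/q-\kappa r$ for all $x$. On the other hand, consider paying at rate $\cmax$ until the first passage below $0$ and nothing afterwards. As $x\to\infty$, its performance tends to $u(\cmax)/q-\kappa\cmax$, which is strictly larger by (A3). This contradiction shows that $b$ is finite.
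\end{proof}

\begin{remark}
The strategy in Theorem~\ref{T:finite} is a functional of the path of $X$. For an interval of rates, we have not proved that {\rm(H1)} and {\rm(H2)} determine $\ell$ from $X$. This is why Theorem~\ref{T:continuum}{\rm(b)} is stated in the weak sense.
\end{remark}

\end{document}
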